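\documentclass[pre,aps]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Brillouin peaks in unstable Euclidean Random Matrices of finite range:\\
Lorentzian shape and linear width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The long-wavelength dynamic structure factor of a mechanically unstable
vector Euclidean Random Matrix is determined rigorously, in any dimension
$d\ge2$. The spring matrix is isotropic and is obtained by cutting off, at a
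finite distance, a decaying real-analytic function which is nonzero at the
origin. One of its two eigenvalues changes sign inside the range, at a point
where the other is nonzero. The positions are Poisson distributed at any
density above the percolation threshold, or are those of the corresponding
high-temperature fluid with a bounded repulsion of no longer range. It is
proved that i) as the momentum $p$ tends to zero, the longitudinal and
transverse spectra converge weakly to Lorentzians in $\omega^2/p^2$, apart
from an elastic line due to finite clusters, ii) the widths of these
Lorentzians are finite and strictly positive, so that the linewidth is of
order $p$ however large the density, iii) for Poisson positions at high
density, and for most values of a parameter added to the springs, the lines
are narrow and centered on the bare dispersion relations. The Gaussian model
of the phonon-saddle transition is covered once it is cut off at any
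sufficiently large distance.
\end{abstract}

\maketitle

\section{Introduction}

A sound wave in a disordered harmonic system is damped although no energy is
lost. A plane wave is a superposition of normal modes, and the spread of
their frequencies is what a scattering experiment records as the width
$\Gamma(p)$ of the Brillouin line. How $\Gamma$ vanishes with the momentum
$p$ is a basic question about glasses, and also about the instantaneous
normal modes (INM) of liquids~\cite{keyes}. The simplest setting in which it
can be asked without an underlying lattice is that of Euclidean Random
Matrices (ERM)~\cite{mpz}, where the springs are a fixed function of the
separation of randomly placed particles.

Ciliberti, Grigera, Mart\'{\i}n-Mayor, Parisi and Verrocchio~\cite{cgmpv}
introduced vector displacements into the ERM description of Brillouin peaks.
A spring may then be stiff in one direction and unstable in another. From a
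resummation of planar diagrams, and from numerical work on a Gaussian model,
they obtained two phases. Below a critical density there are negative
eigenvalues, the Brillouin peaks survive, and $\Gamma\sim p$. Above it the
system is stable and $\Gamma\sim p^2$.

Most later work concerns the stable case. Non-planar diagrams were found to
cancel the $p^2$ term in favour of Rayleigh's
$p^4$~\cite{ganter,grigera,vogel}, and simulations with positive springs
agree~\cite{baum}. On the unstable side, the INM spectrum has been described
by a self-consistent theory of an elastic medium with moduli of both
signs~\cite{sbr}. As far as we know, the law $\Gamma\sim p$ has never been
derived for an ERM without an uncontrolled resummation.

Mathematically this is a problem of homogenization, since $\Gamma\sim p$
means that the effective elastic modulus is not real. Stochastic
homogenization~\cite{pv,bb,mp} rests on the positivity of the energy, which
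fails here. For periodic composites with coefficients of both signs there are
results under conditions on the contrast~\cite{br,bdt}. For random
checkerboards with both signs, Dang, Gorb and Jim\'enez Bola\~nos have shown
that the uniform invertibility used in such arguments almost surely
fails~\cite{dgj}. That lossless elements can form a lossy medium was observed
by Dykhne, using a duality special to two dimensions~\cite{dykhne}.
Bouchitt\'e, Bourel and Manca proved an effect of this kind for arrays of
random high-contrast resonators, by homogenizing with absorption and removing
the absorption afterwards~\cite{bbm}. The structure factor requires the
long-wavelength limit of the lossless system itself.

In this work we compute that limit for unstable analytic springs of finite
range, with Poisson or high-temperature Gibbs positions above the percolation
threshold. The line is exactly Lorentzian in $\omega^2/p^2$, and its width is
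finite and nonzero. For this class of models the linear law of
Ref.~\cite{cgmpv} is therefore correct, but it holds at \emph{all} these
densities, and no transition to a phase with a narrower line takes place. It
is not surprising that rare groups of particles give some negative
eigenvalues at any density. The point is that the instability determines the
whole line as $p\to0$.

The proof has three steps. First, certain rare chains of particles behave as
springs whose compliance has exactly a Cauchy law. As in Lloyd's
model~\cite{lloyd}, the average over such a variable replaces it by $i$, and
the chain becomes a dashpot. Second, although the dashpots are very dilute,
an equilibrium field which dissipates nothing has no strain at all. This uses
a generic-rank argument of the kind familiar in structural
controllability~\cite{lin}, and the sprinkling method of percolation
theory~\cite{accfr}, applied here to the dimension of a space of solutions.
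Third, the dissipation takes the place of the energy in a corrector argument
modelled on those for percolation clusters~\cite{bb,mp}.

Section~II defines the model and states the two theorems. Section~III
contains the first two steps and Section~IV the third. In Section~V we treat
the Gaussian model and the limit of high density. The last section collects
the conclusions and what remains open.

\section{The vector Euclidean Random Matrix of finite range}

Let $d\ge2$ and take the range of the springs as the unit of length. The
spring matrix is
\begin{equation}
f(x)=F(x)\,{\bf 1}_{|x|<1},\qquad
F(x)=F_\parallel(|x|)\,\hat x\hat x^T+F_\perp(|x|)\,(I-\hat x\hat x^T),
\end{equation}
with $\hat x=x/|x|$ and $F_\parallel,F_\perp$ real. We assume:
\begin{itemize}
\item[(K1)] $F$ is real analytic on $\R^d$, tends to zero at infinity, and
$F(0)\ne0$. By isotropy $F(0)$ is then a nonzero multiple of $I$.
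\item[(K2)] At some $r_0\in(0,1)$ one of $F_\parallel,F_\perp$ changes sign
and the other does not vanish.
\end{itemize}
Two particles at distance less than one are joined by a \emph{bond}, and the
connected components are the \emph{clusters}. The dynamical matrix acts on
displacements $u(x)\in\C^d$ by
\begin{equation}
(Mu)(x)=\sum_y f(x-y)\,\big(u(x)-u(y)\big).
\end{equation}
For a region $\Lambda$, $M_\Lambda$ is the matrix formed with the particles
of $\Lambda$ only.

The positions have the infinite-volume grand canonical law with activity
$\rho$ and weight $\exp[-\beta\sum_{i<j}v(x_i-x_j)]$. Here $v\ge0$ is bounded
and radial, vanishes for $|x|\ge1$, and satisfies
$\rho\int(1-e^{-\beta v})\le1/2$. The density is called $\bar\rho$. The case
$\beta=0$ is the Poisson process, with $\bar\rho=\rho$. The case $\beta>0$,
$f=\nabla\nabla v$ is the INM ensemble. We write $\rho_{\rm perc}$ for the
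Poisson density above which there is an infinite cluster.

For a unit vector $n$ and a real unit polarization $a$, let
$\phi_a(x)=a\,e^{ipn\cdot x}$. With $\lambda_j$ and ${\bf e}_j$ the
eigenvalues and orthonormal eigenvectors of $M_\Lambda$ in a cube, set
\begin{equation}
\mu_{p,a}=\lim_{|\Lambda|\to\infty}\frac1{\bar\rho|\Lambda|}\,
\E\sum_j|\langle{\bf e}_j,\phi_a\rangle|^2\,\delta_{\lambda_j}.
\label{mu}
\end{equation}
This weak limit exists by the method of moments. Indeed, the $k$-th moments
converge to averages of local quantities. They are at most $(Ck)^k$, because
$|\langle\phi_a,M_\Lambda^k\phi_a\rangle|\le\sum_x(C\deg x)^k$ and the process
is contained in a Poisson one (see below). Carleman's condition therefore
holds. By $O(d)$ invariance the corresponding matrix-valued measure is
$\mu_p^L\,nn^T+\mu_p^T\,(I-nn^T)$. The probability measures $\mu^{L,T}_p$ are
the longitudinal and transverse dynamic structure factors in the variable
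$\lambda=\omega^2$, without the thermal prefactor $k_BTp^2/\omega^2$.

\begin{theorem}\label{main}
Assume (K1), (K2) and $\rho>\rho_{\rm perc}$. There is
$\beta_0=\beta_0(d,\rho,v)>0$ such that the following holds for
$0\le\beta<\beta_0$. There are $\kappa_{L,T}\in\R$ and
$0<\gamma_{L,T}<\infty$ such that, as $p\to0$, the law of $\lambda/p^2$ under
$\mu_p^{L,T}$ converges weakly to
\begin{equation}
(1-\theta)\,\delta_0(dz)+\frac\theta\pi\,
\frac{\gamma_{L,T}\,dz}{(z-\kappa_{L,T})^2+\gamma_{L,T}^2},
\label{lorentz}
\end{equation}
where $\theta>0$ is the fraction of particles in the infinite cluster.
\end{theorem}

The line is thus a fixed function of $\omega/p$. If $\kappa>0$ it is centered
at $\omega=\sqrt\kappa\,p$, and the linewidth as defined in
Ref.~\cite{cgmpv} is $\Gamma=(\gamma/\sqrt\kappa)\,p$. The second theorem
locates the line at high density.

\begin{theorem}\label{high}
Let $\beta=0$, and let ${\cal T}$ be a bounded interval such that
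$F_t=F+t\,e^{-|x|^2}I$ satisfies (K1) and (K2) for $t\in{\cal T}$. Let
\begin{equation}
c^2_{L,T}(t)=\frac12\int_{|x|<1}(n\cdot x)^2\,a\cdot F_t(x)a\,dx,
\end{equation}
with $a=n$ for $L$ and $a\perp n$ for $T$. As $\rho\to\infty$,
$\kappa_{L,T}/\rho\to c^2_{L,T}(t)$ and $\gamma_{L,T}/\rho\to0$ in Lebesgue
measure on ${\cal T}$.
\end{theorem}

If $F$ satisfies (K1) and (K2), any small interval around $t=0$ is allowed.

We end this section with the standard facts about the positions that will be
used. The process can be built by the ancestor construction of
Ref.~\cite{ffg}. Particles are proposed at rate $\rho$ per unit volume, with
exponential lifetimes of mean one. Each pair of proposals is independently in
conflict with probability $1-e^{-\beta v}$. A proposal is accepted unless it
conflicts with an accepted one alive at its birth. In finite volume this
dynamics is reversible for the Gibbs measure. The mean number of backward
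sequences of $k$ conflicts starting from a proposal is at most $2^{-k}$, so
the rule also makes sense in infinite volume, and gives the limit of the
finite-volume measures.

This limit satisfies the Gibbs (DLR) equations, is invariant under Euclidean
motions and mixing, and is contained in a Poisson process of density $\rho$.
In a fixed region it coincides with that process with probability tending to
one as $\beta\to0$. Finally, with probability at least $1-CL^d2^{-L}$ the
content of a cube of side $L$ is decided by the proposals within distance $L$
of it.

Tile space with cubes $b$ of side $L$. Two cubes are \emph{adjacent} if their
closures meet, and $b^{(j)}$ is the union of the $(2j+1)^d$ cubes centered at
$b$. Suppose that each cube is declared good or bad by a translation-invariant
rule which looks only at $b^{(j)}$, possibly using independent marks.
\begin{itemize}
\item[(P1)] Given $j$ and $\delta>0$, if $L$ is large enough and
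$\Prob(b\hbox{ bad})$ is small enough, then any $N$ given cubes are all bad
with probability at most $\delta^N$. This follows from the locality just
described and from the theorem that a field with bounded range of dependence
and marginals close to one dominates a Bernoulli field of density close to
one~\cite{lss}.

\item[(P2)] Suppose that this bound holds with $\delta$ small. Then the good
cubes have a unique infinite face-connected component ${\cal G}$. The
components of its complement for adjacency, called \emph{holes}, are finite.
There are stationary variables ${\cal R}_b\ge1$, with all moments bounded
uniformly in $\delta$, and a stationary map $b\mapsto\hat b\in{\cal G}$ fixing
${\cal G}$, with two properties. The holes meeting $b^{(1)}$ lie within
${\cal R}_b$ cubes of $b$. For $b'$ adjacent to $b$, the cubes $\hat b$ and
$\hat b'$ are joined in ${\cal G}$ within that same distance. Also
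$\Prob(b\notin{\cal G})\to0$ as $\delta\to0$. This is Peierls' argument, with
$\hat b$ chosen on the outer boundary of the hole, which is face
connected~\cite{dp}.

\item[(P3)] Let $E_b$ be the event that $b$ contains a connected set of
particles of diameter at least $L/4$, and that any two such sets in $b^{(1)}$
are joined by a path in $b^{(2)}$. For $\rho>\rho_{\rm perc}$ and
$\beta<\beta_0$, $\Prob(E_b)\to1$ as $L\to\infty$, and there is exactly one
infinite cluster.
\end{itemize}
For $\beta=0$, (P3) follows from the theorem of Penrose and
Pisztora~\cite{pp}: for each $c>0$, with probability tending to one a cube of
side $L$ has a crossing component and no other of diameter $cL$ or more. Now
fix a scale $L_0$ at which the events $E_b$ are probable enough for (P1) and
(P2). They remain so for small $\beta$, and this defines $\beta_0$. For
$L\gg L_0$, with probability tending to one, all the $L_0$-cubes meeting a
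given $b^{(2)}$ of scale $L$ have ${\cal R}\le\sqrt L$. Every connected set of
diameter $L/4$ in $b^{(1)}$ then passes through a cube of ${\cal G}$, and the
paths of (P2) supply the connections required in (P3).

\section{Analytical results: dissipation without friction}

\subsection{A spring with Cauchy compliance}

Let $F_*$ be the eigenvalue that changes sign at $r_0$ and $F_\circ$ the
other one. For a unit vector $e$, let $P(e)$ be the projector belonging to
$F_*$, which is $ee^T$ or $I-ee^T$. Then
\begin{equation}
F(re)^{-1}=F_*(r)^{-1}P(e)+F_\circ(r)^{-1}\big(I-P(e)\big).
\end{equation}
Compliances in series add, and the pole at $r_0$ gives the sum a heavy tail.
We use the other particles of a chain to make its law exactly Cauchy. The
coordinate vectors are written ${\sf e}_j$.

\begin{lemma}\label{chain}
There are a cube $q$ of side $s>3$, disjoint balls $B_0,\dots,B_k$ in $q$ of
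radius less than $1/100$, and smaller balls $B_1'\subset B_1$,
$B'_{k-1}\subset B_{k-1}$, with the following properties.

(a) The centers of $B_0$ and $B_k$ lie on the central axis of $q$ parallel to
${\sf e}_1$, at distance $0.4$ from opposite faces. If $y_j\in B_j$ for all
$j$, then $y_i,y_j$ are bonded exactly when $|i-j|=1$, and $y_1,\dots,y_{k-1}$
are at distance more than one from $\partial q$.

(b) For $y_1\in B_1'$ and $y_{k-1}\in B'_{k-1}$ there is a uniformly bounded
probability density $\nu$ for the \emph{core}
$(y_2,\dots,y_{k-2})\in B_2\times\dots\times B_{k-2}$, under which
\begin{equation}
\sum_{j=2}^{k-1}F(y_j-y_{j-1})^{-1}=R+\tau P(e).
\label{series}
\end{equation}
Here $R,e,\tau$ are independent functions of the chain, $\tau$ is standard
Cauchy, $e$ is uniform on a fixed spherical cap, and $R$ is uniform on a
fixed closed ball of invertible real symmetric matrices. All terms of the sum
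but one are bounded by a constant.
\end{lemma}

\begin{proof}
Let $O=\{w:|w|<1,\ w\cdot{\sf e}_1>1-r_0/2,\ \det F(w)\ne0\}$. The images of
the differentials of $w\mapsto(w,F(w)^{-1})$ on $O$ span
$\R^d\times{\rm Sym}_d$. To see this, suppose that
$b\cdot w+\tr(BF(w)^{-1})$ is constant on an open set. Multiplying by
$\det F$ and using analyticity, it is constant wherever $\det F\ne0$. Since
$F$ is even, $b=0$. Thus
$F_\perp^{-1}\tr B+(F_\parallel^{-1}-F_\perp^{-1})\,\hat w\cdot B\hat w$ is
constant. Near $r_0$ we have $F_\parallel\ne F_\perp$, so $B$ is a multiple of
$I$. Since $F_\parallel^{-1}+(d-1)F_\perp^{-1}$ is unbounded there, $B=0$.

Hence, for some $N$, the map
$\Phi(w_1,\dots,w_N)=(\sum w_j,\sum F(w_j)^{-1})$ is a submersion at a point
of $O^N$. It remains so when steps are appended. Append steps nearly parallel
to ${\sf e}_1$, so that $\sum w_j$ is parallel to ${\sf e}_1$ and the chain is
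much longer than it is wide. By a small change preserving $\sum w_j$ we can
also make
\[
R^*=\sum F(w_j)^{-1}+2F_\circ(r_0)^{-1}\big(I-P({\sf e}_1)\big)
\]
invertible. Insert two steps $r_0{\sf e}_1$, each between two steps from $O$,
and add a step $0.9\,{\sf e}_1$ at either end. Any two consecutive steps
advance by more than one along ${\sf e}_1$. Small balls around the vertices of
this chain therefore satisfy (a).

Let $T$ be large. As $F_*$ is strictly monotone near $r_0$, for $|z|\ge T$
there is a unique $r(z)$ near $r_0$ with $F_*(r(z))=1/z$. Take $e$ and $R$
uniform within $1/T$ of ${\sf e}_1$ and $R^*$, and $e'$ uniform on the sphere
within $T^{-2}$ of $e$. Take $\tau$ Cauchy, let $\tau_2$ have the sign
opposite to $\tau$ and modulus uniform in $[T,T+1]$, and put
$\tau_1=\tau-\tau_2$, so that $|\tau_1|\ge T$. Replace the two inserted steps
by $w=r(\tau_1)e$ and $w'=r(\tau_2)e'$. Uniformly as $T\to\infty$, both tend
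to $r_0{\sf e}_1$ and
\[
F(w)^{-1}+F(w')^{-1}=\tau P(e)+2F_\circ(r_0)^{-1}\big(I-P({\sf e}_1)\big)+o(1).
\]
Complete $\Phi$ to a local coordinate system, choose the additional
coordinates uniformly in a small ball, and determine $w_1,\dots,w_N$ by
\[
\Phi=\big(y_{k-1}-y_1-w-w',\ R+\tau P(e)-F(w)^{-1}-F(w')^{-1}\big).
\]
For $T$ large and $B_1',B_{k-1}'$ small this is possible, the core lies in
the prescribed balls, and (\ref{series}) holds. Only $F(w)^{-1}$ is unbounded.

Now fix $T$. The density of $(\tau_1,\tau_2)$ is at most $C\tau_1^{-2}$ and
$|\tau_2|\le T+1$, so $(1/\tau_1,1/\tau_2)$ has a bounded density. Since
$F_*'$ is bounded near $r_0$, so does $(w,w')$. The pair $(w,w')$ determines
$\tau$ and $e$ and is independent of $R$. Given this pair, $(w_1,\dots,w_N)$
therefore has a bounded density on the affine space where its sum is
prescribed. This proves (b).
\end{proof}

\subsection{From resonators to dashpots}

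Tile space with translates of $q$, called \emph{sites}. A site \emph{holds a
chain} if it contains exactly $k+1$ particles, placed as in
Lemma~\ref{chain}. Given this event and all the particles outside the core,
the core has a density $h\ge c>0$ which depends only on $y_1$ and $y_{k-1}$.
Choose $\alpha>0$ with $\alpha\nu/h\le1/2$, and independently declare each
such site a \emph{resonator} with probability $\alpha\nu/h$. Given the set of
resonators and all particles outside their cores, these cores are independent
with law $\nu$. Each resonator also receives an independent label, uniform in
$[0,1]$. The law of the positions has not been changed.

For $0\le\epsilon\le\epsilon'\le1$ define a network
${\cal N}(\epsilon,\epsilon')$ as follows. In a resonator with label at most
$\epsilon$, the core is deleted and $y_1,y_{k-1}$ are joined by a bond of
stiffness $(R+iP(e))^{-1}$, called a \emph{dashpot}. In a resonator with label
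in $(\epsilon,\epsilon']$, the core particles get mass $m=0$. All other
particles have $m=1$. Note that $R+\tau P$ is invertible for $\im\tau>0$,
because a null vector would be annihilated by $P$ and then by $R$. By
compactness the dashpots have uniformly bounded stiffness.

On a bond $xy$ we write $\nabla u=u(y)-u(x)$ for the \emph{strain}, and
$J_{xy}$ for the force, which is the stiffness times the strain. Then
$(Mu)(x)=-\sum_yJ_{xy}$, and
\begin{equation}
-\im\langle u,M_\Lambda u\rangle={\cal D}_\Lambda(u)
\equiv\sum_{{\rm dashpots\ in\ }\Lambda}|PJ|^2 .
\label{diss}
\end{equation}
Fix $\zeta$ with $\im\zeta>0$; constants may depend on it. For $0<p\le1$ and a
cube $\Lambda$ made of sites, define $u$ and a $d\times d$ matrix $H$ by
\begin{equation}
(M_\Lambda-p^2\zeta m)u=p^2m\phi_a,\qquad
a'\cdot H^{\epsilon,\epsilon'}_\Lambda a
=\frac{\E\langle\phi_{a'},mu\rangle}{\bar\rho|\Lambda|}.
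\label{eq}
\end{equation}
As $\Lambda$ grows, $H_\Lambda^{0,0}$ tends to
$\int(\lambda/p^2-\zeta)^{-1}\mu_p(d\lambda)$, the quantity we want.

\begin{lemma}\label{lloyd}
Almost surely (\ref{eq}) has a unique solution, and
\begin{equation}
\|u\|\le C\|\phi_a\|,\qquad{\cal D}_\Lambda(u)\le Cp^2\|\phi_a\|^2.
\label{apriori}
\end{equation}
Moreover, with $C$ independent of $p$, $\Lambda$ and $\epsilon$,
\begin{equation}
H_\Lambda^{\epsilon,\epsilon'}=H_\Lambda^{\epsilon',\epsilon'},\qquad
|H_\Lambda^{0,\epsilon}-H_\Lambda^{0,0}|\le C\sqrt\epsilon .
\label{compare}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{diss}),
${\cal D}_\Lambda(u)+p^2\im\zeta\,\|mu\|^2\le p^2\|mu\|\,\|\phi_a\|$. This
bounds ${\cal D}_\Lambda(u)$ and $mu$. Along a massless core the force $J$ is
constant, and the equation at $y_1$ gives
$|J|\le C(|u(y_0)|+|u(y_1)|+|a|)$. All compliances but one are bounded, so
each core displacement is within $C|J|$ of $u(y_1)$ or of $u(y_{k-1})$. This
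proves (\ref{apriori}). With $a=0$ it gives uniqueness, and hence existence.

Eliminating a massless core leaves a bond of stiffness $(R+\tau P)^{-1}$.
Thus $\langle\phi_{a'},mu\rangle$ is a rational function of its $\tau$, and
the estimate above shows that it is bounded for $\im\tau>0$. Its Cauchy
average is its value at $\tau=i$. Doing this for one massless core after
another proves the identity in (\ref{compare}).

Finally let $u$ solve (\ref{eq}) in ${\cal N}(0,\epsilon)$, put $\chi=1-m$,
and let $(M_\Lambda-p^2\bar\zeta)u'=p^2\phi_{a'}$. The matrix is the original
one in both equations, and
\[
\langle\phi_{a'},mu\rangle-\langle u',\phi_a\rangle
=-\langle\chi u',\phi_a+\zeta u\rangle-\langle\chi\phi_{a'},u\rangle .
\]
The two terms on the left give $H^{0,\epsilon}_\Lambda$ and
$H^{0,0}_\Lambda$. Since $u'$ does not depend on the labels,
$\E\|\chi u'\|^2\le\epsilon\,\E\|u'\|^2$, and likewise for $\phi_{a'}$. The
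Schwarz inequality and (\ref{apriori}) finish the proof.
\end{proof}

\subsection{The dashpots detect every strain}

Fix $\epsilon>0$. The masses play no role in this subsection. A field $u$ is
\emph{silent} in a union of sites $\Omega$ if
\begin{equation}
{\cal Q}_\Omega(u)\equiv\sum_{x\in\Omega}|(Mu)(x)|^2+{\cal D}_\Omega(u)=0 .
\end{equation}
Here $M$ includes the bonds that leave $\Omega$, and nothing is required
outside $\Omega$. A bond \emph{touches} a region if it has an end in it.

We shall use the following observation twice. In a finite union of sites,
given the number of particles in each site and which sites have dashpots, the
positions and the dashpot parameters $(R,e)$ have a joint density. So a
real-analytic function of them which is not identically zero is almost surely
nonzero. There are only countably many graphs. To test a determinant we may
therefore fix the graph, give each ordinary bond the stiffness $F(x-y)$, and
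move the particles \emph{anywhere} in $\R^d$.

\begin{lemma}\label{kernel}
Almost surely, for every finite union of sites $\Omega$, the solutions of
$M_\Omega u=0$ are constant on each component of the network in $\Omega$.
\end{lemma}

\begin{proof}
By (\ref{diss}), $PJ=0$ on every dashpot, so $J=R^{-1}\nabla u$ there. Replace
the dashpots by the real springs $R^{-1}$ and pin one particle in each
component. The determinant of the resulting matrix is analytic in the
positions and in the matrices $R^{-1}$. When all positions coincide and all
$R^{-1}=F(0)$, the matrix is a pinned graph Laplacian times $F(0)$, which is
invertible.
\end{proof}

Group the sites into cubic \emph{cells} of side $\ell$. The \emph{terminals}
of a cell $Q$ are the particles outside $Q$ at distance less than one from it.
We call $Q$ a \emph{clamp} if every field silent in $Q$ takes a single value
on all the particles and terminals of $Q$. Let $c_Q$ be the conditional
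probability of this event given the configuration outside $Q$. It depends
only on the adjacent cells.

\begin{lemma}\label{clamp}
For every $A$ and all large $\ell$, almost surely $c_Q>0$ whenever $Q$ has at
most $A\ell^{d-1}$ terminals.
\end{lemma}

\begin{proof}
Let the terminals be $x_1,\dots,x_N$. If $N=0$, the empty cell is a clamp.
Otherwise call a \emph{row} a set of $d$ consecutive sites along ${\sf e}_1$,
each with a dashpot. By Lemma~\ref{chain}(a) its particles form a path, and
only the two ends of this path can be bonded to particles outside the row.
In a silent field one force $J$ runs through the row, and $P(e)J=0$ for $d$
almost surely linearly independent directions $e$. Hence $J=0$. All
stiffnesses are almost surely invertible, so $u$ is constant along the row.

For large $\ell$ there is room in $Q$ for $N$ rows at distance at least $s$
from each other and from $\partial Q$. The rest of $Q$ is connected. In it we
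place particles so as to form disjoint connected sets $W_0,\dots,W_N$. The
set $W_i$, $i\ge1$, is a path from $x_i$ to the left end of row $i$. The set
$W_0$ contains all the right ends and no terminal. Any number of additional
bonds within or between these sets is allowed. We require that $Q$ contain no
other particles and no other resonators. The arrangement is stable under
small displacements, so it has positive conditional probability.

A silent field solves the following linear system on $\bigcup W_i$: the forces
balance at every particle other than the terminals, and the two ends of each
row have equal displacements. Subtracting a constant, we add the equation
$u=0$ at one point of $W_0$. Now keep the graph, collapse each $W_i$ to a
point, and send these points far from each other. By (K1) the stiffness tends
to zero between different sets, and equals $F(0)$ within a set. In the limit
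$u$ is harmonic on the connected graph $W_i$ except at one vertex at most, so
it is constant there. The rows make all these constants zero. Thus some
maximal minor of the system is not identically zero. It is almost surely
nonzero, and then $Q$ is a clamp.
\end{proof}

Clamps are extremely rare and certainly do not percolate. Their effect is
nevertheless global. Let $\Lambda_r$ be the cube of $(2r+1)^d$ cells centered
at the origin.

\begin{proposition}\label{uc}
For a suitable $\ell$, with probability tending to one as $N\to\infty$, every
field silent in $\Lambda_{2N}$ has zero strain on all bonds touching
$\Lambda_N$.
\end{proposition}

\begin{proof}
Let $X$ be the configuration with its marks. Independently for each cell $Q$,
draw a second content $X'_Q$ from the conditional law given $X$ outside $Q$.
Flag the cells independently with a small probability $\delta_1$, and give
them independent times $t_Q$, uniform in $[0,1]$. A cell of $\Lambda_{2N}$ is
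\emph{switched} if it is flagged, no adjacent cell is flagged, and it is a
clamp in $X$. Let $X_t$ be obtained from $X$ by putting $X'_Q$ in every
switched cell with $t_Q>t$. Then $X_1=X$. Resampling a fixed set of pairwise
non-adjacent cells preserves the law of $X$, so Lemma~\ref{kernel} holds for
all $X_t$.

Consider the fields silent in $\Lambda_{2N}$ for $X_t$. For $r\le2N$, let
$D_r(t)$ be the dimension of the space of their strains on the bonds touching
$\Lambda_r$. Call a cell \emph{strained} if one of these fields has nonzero
strain on a bond touching it.

\emph{Step 1: inserting a clamp lowers the dimension.} Let $Q$ be switched. A
field silent just after $t_Q$ is constant on $Q$ and its terminals. Giving the
same value to the particles of $X'_Q$ produces a field silent just before
$t_Q$. It has zero strain on the bonds touching $Q$ and unchanged strain
elsewhere. Hence $D_r(t)$ is nonincreasing in $t$, and it drops at $t_Q$ if
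$Q\subset\Lambda_r$ was strained just before.

\emph{Step 2: the rate of decrease.} Call $Q$ \emph{available} if
$c_Q\ge c_0$, and $Q$ and its adjacent cells are unflagged and contain at most
$N_0$ particles in all. The mean number of terminals is at most
$C\ell^{d-1}$. Choose $A$, then $\ell$, then $c_0$, $N_0$ and $\delta_1$. By
Lemma~\ref{clamp} we can make availability so probable that (P1) applies with
$\delta$ as small as we like.

Suppose that no cell adjacent to $Q$ is flagged. Then neither the flag nor the
content of $Q$ affects the switching of any other cell. Also, $X_Q$ and $X'_Q$
are conditionally independent with the same law. Exchanging them and removing
the flag of $Q$, we obtain
\[
\Prob(Q\hbox{ switched, and strained just before }t\mid t_Q=t)
\ge\delta_1c_0\,\Prob(Q\hbox{ available, and strained in }X_t).
\]
Let $Z_r(t)$ count the available cells of $\Lambda_r$ that are strained in
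$X_t$. By Step~1,
\begin{equation}
\E D_r(t_1)\ge\delta_1c_0\int_{t_1}^{t_2}\E Z_r(t)\,dt .
\label{rate}
\end{equation}

\emph{Step 3: a large dimension requires many strained cells.} Let
$w=\lfloor N/(d+1)\rfloor$. By (P1) and a count of paths, outside an event of
probability $CN^de^{-w}$ every self-avoiding path of $w$ adjacent cells in
$\Lambda_{2N}$ contains at least $w/2$ available ones. Assume this, and let
$w\le r\le2N$.

Let $\vartheta(Q)$ be the least number of available cells outside
$\Lambda_{r-w}$ on a path from $\Lambda_{r-w}$ to $Q$, counting $Q$ itself. For
$1\le j<w/2$, let $\Omega_j=\{\vartheta<j\}$, and let $S_j$ be the set of
available cells with $\vartheta=j$. The sets $S_j$ are disjoint and lie in
$\Lambda_r$. Every cell outside $\Omega_j$ and adjacent to it belongs to $S_j$.

If a silent field has no strain on the bonds touching $S_j$, then no force
enters $\Omega_j$, so $M_{\Omega_j}u=0$. By Lemma~\ref{kernel} the field has
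no strain on any bond touching $\Omega_j\supset\Lambda_{r-w}$. Therefore
$D_{r-w}(t)$ is at most $dN_0^2$ times the number of strained cells in $S_j$.
Summing over $j$ gives $Z_r(t)\ge cwD_{r-w}(t)$.

Insert this in (\ref{rate}), use the monotonicity in $t$, and bound the
exceptional event by the Schwarz inequality. The result is
\[
\E D_{r-w}(t_2)\le\frac{C}{w(t_2-t_1)}\,\E D_r(t_1)+N^Ce^{-w/2}.
\]
Apply it $d+1$ times with $t_2-t_1=1/(d+1)$, starting from
$\E D_{2N}(0)\le CN^d$. We get $\E D_N(1)\le C/N$. Since $D_N(1)$ is an
integer, the proposition follows.
\end{proof}

\section{Analytical results: the shape of the line}

For a stationary quantity attached to the particles or to the bonds, let
$\av{\cdot}$ be its expected sum per unit volume, divided by $\bar\rho$. Let
$\theta_{\epsilon'}>0$ and $\theta'_{\epsilon'}$ be the values of $\av m$ on
the infinite cluster and on the finite clusters of
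${\cal N}(\epsilon,\epsilon')$. They do not depend on $\epsilon$, and tend to
$\theta$ and $1-\theta$ as $\epsilon'\to0$.

We first pass to infinite volume. Extend the solution of (\ref{eq}) by zero,
sum it over all cubes $\Lambda$ of $N^d$ sites, and divide by $N^d$. The
result, multiplied by $e^{-ipn\cdot x}$, is stationary under the lattice of
sites. It inherits (\ref{apriori}) by convexity. It solves the equation up to
boundary terms, whose average modulus is $O(N^{-1/2})$ by the Schwarz
inequality. Take weak $L^2$ limits in $N$ along a fixed ultrafilter. We obtain
a field $u_p$, with $e^{-ipn\cdot x}u_p$ stationary, such that
\begin{equation}
Mu_p=p^2m(\zeta u_p+\phi_a),\qquad\av{|u_p|^2}\le C,\qquad
\E\,{\cal Q}_\Omega(u_p)\le C|\Omega|\,p^2 .
\label{bloch}
\end{equation}
The limit of $H_\Lambda^{\epsilon,\epsilon'}$ is given by
$H^{\epsilon,\epsilon'}(p)\,a=\av{me^{-ipn\cdot x}u_p}$, and still satisfies
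(\ref{compare}).

\begin{proposition}\label{hom}
For each $\epsilon>0$ and each direction $n$ there is a matrix $K_\epsilon$,
with $\im(\bar U\cdot K_\epsilon U)<0$ for all $U\ne0$, such that for all
$\epsilon'\ge\epsilon$ and $\im\zeta>0$
\begin{equation}
\lim_{p\to0}H^{\epsilon,\epsilon'}(p)
=\theta_{\epsilon'}^2\,(K_\epsilon-\zeta\theta_{\epsilon'})^{-1}
-\theta'_{\epsilon'}\,\zeta^{-1}I .
\label{limit}
\end{equation}
\end{proposition}

The proof occupies the next two subsections.

\subsection{Static fields}

Nothing in this subsection depends on $\epsilon'$ or $\zeta$. Tile space with
\emph{blocks} $b$ whose side $L$ is a large odd multiple of $\ell$.
Stationarity now refers to this lattice. A block is \emph{good} if $E_b$
occurs, $b^{(5)}$ has at most $C_0$ particles, and
\begin{equation}
\|\nabla u\|_b^2\equiv\sum_{{\rm bonds\ touching\ }b^{(2)}}|\nabla u|^2
\le C_0\,{\cal Q}_{b^{(5)}}(u)\qquad\hbox{for all }u .
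\label{good}
\end{equation}
These are quadratic forms in finitely many variables. Such an inequality
holds with some constant as soon as the null space of the right side is
contained in that of the left. By Proposition~\ref{uc} and (P3), we can
therefore choose $L$ and then $C_0$ so that (P1) and (P2) apply to the good
blocks.

In each good block choose, by a stationary rule, a particle $x_b$ which is not
in a core and belongs to a connected set in $b$ of diameter at least $L/4$.
By $E_b$, it is joined within $b^{(2)}$ to $x_{b'}$ for every adjacent good
$b'$, and to every particle of the infinite cluster in $b$. Replacing cores by
dashpots preserves these connections. For $b\in{\cal G}$, the particle $x_b$
is in the infinite cluster.

Put $\pi(x)=x$ if $x$ is in a block of ${\cal G}$, and otherwise let $\pi(x)$
be the barycenter of the hole containing $x$. Then
$|\pi(x)-x|\le C{\cal R}_b$ for $x\in b^{(1)}$, and $\pi(x)=\pi(y)$ on every
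bond that does not touch ${\cal G}$. The following consequence of H\"older's
inequality will be used repeatedly.
\begin{itemize}
\item[(H)] If the variables $Y_{b'}$ are uniformly bounded in $L^2$, then
$\sum_{b'}Y_{b'}{\bf 1}\{{\rm dist}(b,b')\le{\cal R}_b\}$ converges in $L^q$
for every $q<2$, at a rate depending only on that bound.
\end{itemize}

A \emph{corrector} is a field $\psi$ on the infinite cluster, defined up to a
constant, which has stationary strain and satisfies
\[
M\psi=0,\qquad\av{|PJ|^2}<\infty,\qquad
\E\big[{\bf 1}_{b\ \rm good}\|\nabla\psi\|_b^2\big]<\infty .
\]
The middle average runs over the dashpots. Its mean strain $\xi$ and mean
stress $\sigma$ are the matrices given by
\begin{equation}
\xi\,{\sf e}_j=L^{-1}\,\E\big[\psi(x_{\hat b'})-\psi(x_{\hat b})\big],
\quad b'=b+L{\sf e}_j,\qquad
\sigma=\av{J_{xy}\,(\pi(y)-\pi(x))^T}.
\label{means}
\end{equation}
Both are finite and linear in $\psi$, and they use only the bonds controlled
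by (\ref{good}).

\begin{lemma}\label{energy}
Every corrector satisfies $\im\tr(\xi^*\sigma)=-\av{|PJ|^2}$. This number is
strictly negative unless $\psi$ is constant. In particular a corrector is
determined by $\xi$.
\end{lemma}

\begin{proof}
Let $\eta$ be real, smooth and compactly supported, with $\int\eta=1$, and put
$\eta_N(x)=\eta(\pi(x)/N)$. Almost surely ${\cal R}_b$ grows sublinearly with
the distance from the origin, so $\eta_N$ has finite support. Multiplying
$M\psi=0$ by $\eta_N\bar\psi$ gives
\begin{equation}
0=N^{-d}\sum_{xy}\eta_N(y)\,\overline{\nabla\psi}\cdot J_{xy}
+N^{-d}\sum_{xy}\big(\eta_N(y)-\eta_N(x)\big)\,\overline{\psi(x)}\cdot J_{xy}.
\label{parts}
\end{equation}
Each bond is counted once, and is oriented so that $x$ is in a block of
${\cal G}$ whenever this is possible. Only the dashpots contribute to the
imaginary part of the first sum. By the ergodic theorem, this imaginary part
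tends to $-\av{|PJ|^2}$.

By (P2) and (H), the lattice function $b\mapsto\psi(x_{\hat b})$ has stationary
increments in $L^q$ for all $q<2$. Interpolate it and rescale both lengths and
values by $1/N$. By the ergodic theorem the gradients converge weakly in
$L^q_{\rm loc}$ to $\xi$. Take $q$ close to two. By the Rellich--Kondrachov
theorem, after subtracting constants (which is allowed in (\ref{parts})), the
rescaled functions converge to $z\mapsto\xi z$ in $L^r_{\rm loc}$ for some
$r>2$. For a particle $x$ of the infinite cluster in $b\in{\cal G}$, we also
have $|\psi(x)-\psi(x_b)|\le C\|\nabla\psi\|_b$.

In the second sum of (\ref{parts}) only bonds touching ${\cal G}$ appear. The
stationary field $J_{xy}(\pi(y)-\pi(x))^T$ lies in $L^q$ for all $q<2$, and
\[
\eta_N(y)-\eta_N(x)=N^{-1}\big[\nabla\eta(x/N)+o(1)\big]\cdot(\pi(y)-\pi(x))
\]
uniformly. Replacing $\psi(x)$ by $\psi(x_b)$ costs at most
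$C\max_b({\cal R}_b/N)\,N^{-d}\sum_b\|\nabla\psi\|_b^2$, where $b$ runs over
the good blocks within distance $CN$. This tends to zero. The strong
convergence in $L^r$ and the ergodic theorem then show that the second sum
tends to
\[
\int\overline{\xi z}\cdot\sigma\nabla\eta(z)\,dz=-\tr(\xi^*\sigma).
\]
This proves the identity. If $\av{|PJ|^2}=0$, then $\psi$, extended by zero to
the finite clusters, is silent everywhere. By Proposition~\ref{uc} it has no
strain. The last assertion follows by applying this to a difference of two
correctors.
\end{proof}

\subsection{The limit $p\to0$}

Let $g_p=\nabla u_p/p$. By (\ref{bloch}) and (\ref{good}), it is bounded in
$L^2$ on the bonds touching $b^{(2)}$, on the event that $b$ is good. To
control the other bonds, let $j_b$ be the least integer $j$ such that
\[
\sum_{{\rm bonds\ touching\ }b}|\nabla u|^2\le j\,{\cal Q}_{b^{(j)}}(u)
\qquad\hbox{for all }u .
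\]
It is almost surely finite by Proposition~\ref{uc}. Then (\ref{bloch}) gives
\begin{equation}
\E\Big[2^{-j_b}\sum_{{\rm bonds\ touching\ }b}|g_p|^2\Big]
\le C\sum_j2^{-j}j^{d+1}<\infty .
\label{weighted}
\end{equation}
Every sequence $p\to0$ thus has a subsequence along which, in each block,
$u_p\to u_0$ weakly in $L^2$ and $g_p\to g$ weakly in the weighted space
(\ref{weighted}). On the bonds controlled by (\ref{good}) the latter
convergence also holds without the weight. Both limits are stationary,
because the Bloch phases tend to one.

Linear relations among finitely many bonds survive these limits. So $g$ sums
to zero around every cycle. Its forces balance at every particle, since
$Mu_p/p\to0$. Its dissipation is finite by lower semicontinuity. Hence $g=0$
on the finite clusters, by Lemma~\ref{kernel}, and on the infinite cluster $g$
is the strain of a corrector $\psi$.

By (\ref{weighted}), $u_0$ is constant on each cluster. On the infinite
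cluster its value $U$ is deterministic, by ergodicity. Summing (\ref{bloch})
over a finite cluster gives $\sum m(\zeta u_p+\phi_a)=0$, so $u_0=-a/\zeta$
there. Consequently, along the subsequence,
\begin{equation}
H^{\epsilon,\epsilon'}(p)\,a\to\theta_{\epsilon'}U-\theta'_{\epsilon'}\,a/\zeta .
\label{HU}
\end{equation}

Two identities determine $U$. First, for $b'=b+L{\sf e}_j$, stationarity gives
\[
\E\big[u_p(x_{\hat b'})-u_p(x_{\hat b})\big]
=(e^{ipLn_j}-1)\,\E\,u_p(x_{\hat b}).
\]
Divide by $p$ and write the left side as a sum of $g_p$ along a path provided
by (P2). By (H) we may pass to the limit, and we find
\begin{equation}
\xi=i\,Un^T .
\label{xi}
\end{equation}
Second, multiply (\ref{bloch}) by $e^{-ipn\cdot\pi(x)}$ and average. Summation
by parts gives
\[
p^{-2}\av{\big(e^{-ipn\cdot\pi(y)}-e^{-ipn\cdot\pi(x)}\big)J_{xy}}
=\av{m\,e^{-ipn\cdot\pi}(\zeta u_p+\phi_a)} .
\]
Compute both sides in the block at the origin. On the left only bonds touching
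${\cal G}$ occur. There $J/p$ converges weakly in $L^2$, and the difference of
exponentials divided by $p$ converges strongly. On the right the finite
clusters contribute nothing in the limit. Therefore
\begin{equation}
-i\,\sigma n=\theta_{\epsilon'}(\zeta U+a).
\label{balance}
\end{equation}

Let $V$ be the space of vectors $U$ for which some corrector has
$\xi=iUn^T$. By Lemma~\ref{energy} this corrector is unique, so
$K_\epsilon U=-i\sigma n$ defines a linear map from $V$ to $\C^d$. Neither $V$
nor $K_\epsilon$ depends on $\epsilon'$, $\zeta$ or the subsequence. By
(\ref{xi}) and (\ref{balance}), the range of
$K_\epsilon-\zeta\theta_{\epsilon'}$ contains every $a$, and hence $V=\C^d$.
Since $\bar U\cdot K_\epsilon U=\tr(\xi^*\sigma)$, Lemma~\ref{energy} gives
$\im(\bar U\cdot K_\epsilon U)<0$ for $U\ne0$. Thus
$U=\theta_{\epsilon'}(K_\epsilon-\zeta\theta_{\epsilon'})^{-1}a$ for every
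subsequence. With (\ref{HU}), this proves Proposition~\ref{hom}.
\hfill$\square$

\subsection{Return to the lossless network}

\begin{proof}[Proof of Theorem~\ref{main}]
One might fear that the damping disappears with the density of the dashpots.
It does not. By (\ref{compare}), $H^{\epsilon,1}=H^{1,1}$, and so
(\ref{limit}) gives $K_\epsilon=K_1$ for every $\epsilon>0$. Again by
(\ref{compare}), $|H^{0,0}-H^{\epsilon,\epsilon}|\le C\sqrt\epsilon$ uniformly
in $p$. Letting first $p\to0$ and then $\epsilon\to0$, we obtain
\begin{equation}
\lim_{p\to0}\int\frac{\mu_p(d\lambda)}{\lambda/p^2-\zeta}
=\theta\,(K_1/\theta-\zeta)^{-1}-(1-\theta)\,\zeta^{-1}I .
\label{final}
\end{equation}
The left side splits into longitudinal and transverse parts, and hence so does
$K_1/\theta$. Call its two eigenvalues $\kappa_{L,T}-i\gamma_{L,T}$. By
Proposition~\ref{hom}, $\gamma_{L,T}>0$. The two parts of (\ref{final}) are
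the Stieltjes transforms of the probability measures (\ref{lorentz}).
Convergence of these transforms for all $\im\zeta>0$ implies weak convergence.
\end{proof}

\section{The Gaussian model and the high-density limit}

\subsection{$\rho>\rho_{\rm perc}$: two examples}

The Gaussian model of Ref.~\cite{cgmpv} has, up to a positive factor, the
Fourier transform
\[
\hat F(pn)=e^{-s_Lp^2}nn^T+e^{-s_Tp^2}(I-nn^T),\qquad s_L>s_T>0 .
\]
In terms of the heat kernel $h_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/4s}$, this means
$F=h_{s_T}I+\int_{s_T}^{s_L}\nabla\nabla h_s\,ds$. Thus
\begin{equation}
F_\perp=h_{s_T}-\int_{s_T}^{s_L}\frac{h_s}{2s}\,ds,\qquad
F_\parallel-F_\perp=|x|^2\int_{s_T}^{s_L}\frac{h_s}{4s^2}\,ds .
\end{equation}
At the origin $F_\perp=[(d-1)h_{s_T}(0)+h_{s_L}(0)]/d>0$. The ratio
$F_\perp/h_{s_T}$ decreases strictly to $-\infty$ as $|x|$ grows. So $F_\perp$
changes sign exactly once, and $F_\parallel>0$ at that radius. If the springs
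are cut off at any larger distance, (K1) and (K2) hold after a change of
units. Theorem~\ref{main} then applies at every density above the percolation
threshold. For a large cutoff, $c^2_{L,T}(0)$ is positive, because without the
cutoff the integral defining it equals $s_{L,T}$.

For an INM example take $v(x)=(1-|x|^2)^3e^{-|x|^2}$ for $|x|<1$, and
$f=\nabla\nabla v$. Here $F(0)=-8I$, and $F_\perp=v'/r$ is negative on
$(0,1)$. Since $v'(0)=v'(1)=0$, the eigenvalue $F_\parallel=v''$ changes sign.
Theorem~\ref{main} therefore gives the long-wavelength INM structure factor of
this fluid at high temperature.

\subsection{$\rho\to\infty$: narrow peaks}

To prove Theorem~\ref{high} we use analyticity in the spring constants, as in
the theory of composites~\cite{gp}. Fix a longitudinal or transverse
polarization $a$, write $c^2(t)$ for the corresponding bare value, and let
$f_t=F_t{\bf 1}_{|x|<1}$. For $\im t\le0$ put
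\[
G(t,\rho,p)=\lim_{|\Lambda|\to\infty}\frac{p^2}{\rho|\Lambda|}\,
\E\big\langle\phi_a,(M_\Lambda/\rho-ip^2)^{-1}\phi_a\big\rangle ,
\]
with $M$ built from $f_t$. In finite volume this is holomorphic in $t$ and
bounded by one. The limit exists for real $t$ by (\ref{mu}), and hence for
$\im t<0$ by Poisson's formula.

\begin{lemma}\label{born}
For $\im t<0$,
$\displaystyle\lim_{\rho\to\infty}\limsup_{p\to0}
\big|G(t,\rho,p)-(c^2(t)-i)^{-1}\big|=0$.
\end{lemma}

\begin{proof}
Tile space with cubes of small side $\delta$, indexed by
$z\in\delta\mathbb Z^d$. Every bond now dissipates, since
$-\im f_t\ge cI$ inside the range. The construction leading to (\ref{bloch})
gives a field $u$, with $e^{-ipn\cdot x}u$ stationary, such that
\[
(M/\rho-ip^2)u=p^2\phi_a,\qquad\av{|u|^2}\le1,\qquad
\av{|\nabla u|^2}\le C\rho p^2 .
\]
Here $C$ does not depend on $\rho$, $p$ or $\delta$. Also $G=a\cdot U$, where
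$U=\av{e^{-ipn\cdot x}u}$. Multiplying the equation by $\bar\phi_a$ and
averaging gives
\[
1+iG=(\rho p^2)^{-1}\av{\overline{\nabla\phi_a}\cdot f_t\nabla u}.
\]
Let $N_z$ be the number of particles in cube $z$ and $u_z$ their mean
displacement. In the coefficient of $\nabla u$, replace each separation by the
offset $z$ of the two cubes, and discard the offsets with
$|z|>1-\delta\sqrt d$. By the Schwarz inequality,
\begin{equation}
1+iG=-\frac i2\sum_z\delta^d\,(n\cdot z)\,a\cdot f_t(z)\,
\E\Big[\frac{N_0N_z}{(\rho\delta^d)^2}\,\frac{u_z-u_0}p\Big]
+O(\sqrt\delta+p),
\label{riemann}
\end{equation}
uniformly in $\rho$.

Call a cube good if $|N_z/(\rho\delta^d)-1|\le\rho^{-1/4}$. These events are
independent and their probability tends to one, so (P2) applies. All particles
in adjacent cubes are bonded. Thus, on the event that two adjacent cubes are
good, the difference of their means has $L^2$ norm at most $C_\delta p$. By
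(H), $(u_{\hat z}-u_{\hat0})/p$ is bounded by $C_\delta$ in $L^{3/2}$ for
$|z|\le1$.

The event that $0$ or $z$ is outside ${\cal G}$ has vanishing probability. By
the Schwarz and H\"older inequalities, the expectation in (\ref{riemann}) can
therefore be replaced by
\[
p^{-1}\E[u_{\hat z}-u_{\hat0}]=p^{-1}(e^{ipn\cdot z}-1)\,\E u_{\hat0},
\]
with an error that tends to zero as $\rho\to\infty$, uniformly in $p$. In the
same way $\E u_{\hat0}=U+o(1)+O(p)$. Now let $p\to0$, $\rho\to\infty$ and
$\delta\to0$, in this order. The sum in (\ref{riemann}) becomes an integral,
and we get $1+iG=c^2(t)G+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{high}]
For each $\rho$, take a weak-$*$ limit point $G_\rho$ of $G(\cdot,\rho,p)$ as
$p\to0$, among the bounded holomorphic functions on the lower half-plane. By
Theorem~\ref{main}, its boundary values on ${\cal T}$ are
\[
G_\rho(t)=\frac{\theta}{(\kappa-i\gamma)/\rho-i}+i(1-\theta).
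\]
They lie in the disc $|G-i/2|\le1/2$. By Lemma~\ref{born}, $G_\rho$ tends to
$G_\infty=(c^2-i)^{-1}$ inside the half-plane, so the boundary values converge
weakly. For real $t$, $G_\infty$ lies on the boundary circle of the disc.
Hence
\[
\int_{\cal T}|G_\rho-G_\infty|^2\,dt\le\int_{\cal T}
\Big[\frac12-2\,{\rm Re}\,\big(G_\rho-\tfrac i2\big)
\overline{\big(G_\infty-\tfrac i2\big)}\Big]dt\to0 .
\]
Since $\theta\to1$ as $\rho\to\infty$, it follows that
$(\kappa-i\gamma)/\rho\to c^2$ in measure on ${\cal T}$.
\end{proof}

\section{Conclusions}

We have found the long-wavelength structure factor of vector Euclidean Random
Matrices whose springs have finite range and satisfy (K1) and (K2), for
Poisson or high-temperature Gibbs positions above the percolation threshold.
\begin{enumerate}
\item The infinite cluster responds to long waves as a medium with complex,
frequency-independent moduli, although the dynamical matrix is real and
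symmetric. Both the longitudinal and the transverse lines are Lorentzian in
$\omega^2/p^2$, and their width in $\omega$ is linear in $p$.
\item This holds however large the density. As $p\to0$, a weight of at least
$\theta\,[\frac12-\frac1\pi\arctan(\kappa/\gamma)]>0$ of a plane wave lies on
unstable modes. In particular the Gaussian model, cut off anywhere beyond the
zero of $F_\perp$, has no stable high-density phase.
\item For Poisson positions with $c^2>0$, and for most values of the parameter
$t$, the ratio $\Gamma/\omega=\gamma/\kappa$ is small at high density. Sharp
Brillouin peaks thus coexist with the instability. This suggests that the
transition reported in Ref.~\cite{cgmpv} is a crossover, beyond which $\gamma$
becomes too small to be seen.
\end{enumerate}

Some questions are left open. The cutoff is used in an essential way, to
isolate the resonators, so the Gaussian model with infinite range is not
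covered. Theorem~\ref{high} gives convergence in measure in $t$, and says
nothing about an individual value such as $t=0$. We expect $\gamma$ to be
exponentially small in $\rho$ when the bare medium is stable, but the proof
gives no rate. Finally, the positions here are not required to be in
mechanical equilibrium. For the stationary points of the energy, where a true
passage from saddles to minima is possible, particles cannot be rearranged
locally at will, and a different argument would be needed.

\end{document}
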